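# Best Gains for Interval Reduced-Order Switched Positive Observers: One Output versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the choice of gain in the interval reduced-order switched positive observers of Otsuka, Kakehi and Ignaciuk is studied for continuous- and discrete-time systems. For a single output whose initial value has a positive upper bound, the admissible gains are shown to have a greatest element. It minimizes every entry of the error transition matrices for all switching signals at once. If the equation of the measured state and its initial value are known exactly, it also gives the tightest intervals in this observer class. It can be approximated in time polynomial in the data size and the number of required digits, and for a fixed number of subsystems the existence of a stabilizing admissible gain is decidable in polynomial time. With two outputs, the existence problem is NP-complete even without switching or parameter uncertainty. It is complete for the existential theory of the reals when the number of subsystems is unrestricted. Two examples are included.

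## 1. INTRODUCTION

A positive observer estimates the state of a positive system without leaving the nonnegative orthant. For full-order observers, the gain can be found by linear programming [2]. Briat and Khammash [3] showed that, for a class of full-order interval observers, one linear program even gives a gain that is peak-to-peak optimal for all error weights. Other constructions use coordinate changes and positive realizations [4], functional observers [5], or separate lower and upper estimates inside a feedback loop [6].

Recently, Otsuka, Kakehi and Ignaciuk [1] introduced interval positive observers of order $n-p$ for uncertain switched positive systems with $n$ states and $p$ outputs. The reduction of order makes one of their conditions quadratic in the gain: it is a family of entrywise nonsymmetric Riccati inequalities. Their examples exhibit suitable gains, and the computation of a gain is left as an open problem.

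A designer would normally expect to trade one mode or one error component against another. This suggests two questions:

(i) Can a single gain be best for all components, all times and all switching signals?

(ii) Does the saving of $p$ observer states cost the tractability of the full-order design?

Both answers depend on the number of outputs. We work with the observer class of [1] and assume that the initial outputs have positive upper bounds. For $p=1$, there is a greatest admissible gain, and it gives the smallest error transition matrices (Theorem 1). A sequence of linear programs converges to it quadratically from the first step (Theorem 2). The complexity of deciding whether a stabilizing admissible gain exists for $N$ subsystems is as follows (Theorem 3 and Section 4.2).

| | $N$ fixed, including $N=1$ | $N$ part of the input |
|---|---|---|
| $p=1$ | polynomial time | at least as hard as comparing a sum of square roots with an integer (continuous time) |
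| fixed $p\ge2$ | NP-complete | $\exists\mathbf R$-complete |

Several ideas come from earlier work. Extremal elements of polyhedra defined by sign patterns go back to Cottle and Veinott [7]. Monotone Newton iterations for M-matrix Riccati equations were studied by Guo and Laub [8]. Newton steps given by linear programs, combined with preprocessing and rounding, were used by Etessami, Stewart and Yannakakis [9] for branching decision processes. We adapt that scheme and prove the convergence estimate it needs here. Forcing binary values with one nonconvex term follows [10, 11].

Static output feedback stabilization was recently shown to be NP-hard [12, 13] and $\exists\mathbf R$-complete [14], and minimal positive realization is $\exists\mathbf R$-complete [15]. These results concern different constraints. In our problem, the error matrix is Metzler and its stabilization alone is a linear program. The hardness comes from requiring that the reduced observer be itself a positive system.

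Section 2 treats continuous-time systems, and Section 3 treats discrete-time systems. Section 4 contains the examples, and Section 5 concludes the paper. The notation is as follows:

· Inequalities and maxima of vectors and matrices are entrywise, and $\mathbf 1$ is the all-ones vector.

· A square matrix is Metzler if it has no negative off-diagonal entry.

· The support of a vector is the set of indices of its nonzero entries.

· In complexity statements, the data are rational and their *size* is their total bit length.

· $\exists\mathbf R$ is the class of problems reducible in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP.

## 2. CONTINUOUS-TIME OBSERVER GAINS

Consider the system

$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad y(t)=[I_p\ \ 0]\,x(t). \tag{1}$$

The signal $\sigma(t)\in\{1,\dots,N\}$ is known to the observer and switches finitely often on bounded intervals. Put $m=n-p$. Split vectors into a measured part $x^1$ and an unmeasured part $x^2$, and split matrices into corresponding blocks $A_i^{jk}$. Write $A_i^j=[A_i^{j1}\ A_i^{j2}]$ for the block rows.

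**Assumption 1:** Known bounds satisfy

(i) $0\le\underline x_0\le x_0\le\overline x_0$ and $\overline x_0^1>0$,

(ii) $\underline A_i\le A_i\le\overline A_i$, where every $\underline A_i$ is Metzler.

The only addition to the standing assumption of [1] is $\overline x_0^1>0$, which keeps the set of gains bounded.

For a gain $L\in\mathbf R_+^{m\times p}$, let

$$\underline{\hat A}_i=\underline A_i^{22}-L\overline A_i^{12},\qquad \underline G_i=\underline{\hat A}_iL+\underline A_i^{21}-L\overline A_i^{11},$$

$$\overline{\hat A}_i=\overline A_i^{22}-L\underline A_i^{12},\qquad \overline G_i=\overline{\hat A}_iL+\overline A_i^{21}-L\underline A_i^{11}.$$

The observer of [1] is

$$\begin{aligned}
\dot\omega^\ell&=\underline{\hat A}_\sigma\omega^\ell+\underline G_\sigma y,& \omega^\ell(0)&=\underline x_0^2-L\overline x_0^1,\\
\dot\omega^u&=\overline{\hat A}_\sigma\omega^u+\overline G_\sigma y,& \omega^u(0)&=\overline x_0^2-L\underline x_0^1.
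\end{aligned}\tag{2}$$

Its lower and upper estimates of $x^2$ are $\omega^\ell+Ly$ and $\omega^u+Ly$. We have chosen the tightest initial states allowed in [1].

**Definition 1:** A gain $L\ge0$ is *admissible* if, for all $i$,

(C1) $\underline{\hat A}_i$ is Metzler,

(C2) $\underline G_i\ge0$,

(C3) $L\overline x_0^1\le\underline x_0^2$.

It is *stabilizing* if

(S) there is a $\lambda>0$ with $\lambda^{\mathrm T}\overline{\hat A}_i<0$ for all $i$.

The set of admissible gains is denoted by $\mathcal L$. The *gain problem* asks whether $\mathcal L$ contains a stabilizing gain.

A gain satisfies conditions (i)–(iv) of [1, Theorem 1] for some nonnegative observer initial states exactly when it is admissible and stabilizing.

Define the errors $e^\ell=x^2-\omega^\ell-Ly$ and $e^u=\omega^u+Ly-x^2$. Substitution in (1) and (2) gives

$$\begin{aligned}
\dot e^\ell&=\underline{\hat A}_\sigma e^\ell+(A^2_\sigma-\underline A^2_\sigma)x+L(\overline A^1_\sigma-A^1_\sigma)x,& e^\ell(0)&=x_0^2-\underline x_0^2+L(\overline x_0^1-x_0^1),\\
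\dot e^u&=\overline{\hat A}_\sigma e^u+(\overline A^2_\sigma-A^2_\sigma)x+L(A^1_\sigma-\underline A^1_\sigma)x,& e^u(0)&=\overline x_0^2-x_0^2+L(x_0^1-\underline x_0^1).
\end{aligned}\tag{3}$$

All forcing terms and initial values in (3) are nonnegative. We use the following standard fact.

**Lemma 1:** [1, Lemma 2] If $M\le M'$ are Metzler, then $0\le e^{Mt}\le e^{M't}$ for $t\ge0$.

### 2.1. One Output

Let $p=1$, so that $L$ is a vector. Put

$$a_i=\overline A_i^{12}\ge0,\qquad c_i=\underline A_i^{21}\ge0,\qquad M_i=\underline A_i^{22}-\overline A_i^{11}I_m,$$

and write $a_{ik}$ for the entries of the row vector $a_i$. Then $\underline G_i=g_i(L)$, where

$$g_i(L)=c_i+M_iL-(a_iL)L.$$

The $j$th entry of $g_i$ is denoted by $g_{ij}$.

Let $b_j$ be the least of the numbers $(\underline x_0^2)_j/\overline x_0^1$ and $(M_i)_{jk}/a_{ik}$, taken over all $i$ and all $k\ne j$ with $a_{ik}>0$. Conditions (C1) and (C3) say that $L\le b$. Hence

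$$\mathcal L=\{L:\ 0\le L\le b,\ g_i(L)\ge0\ \text{for all } i\},\qquad M_i-ba_i\ \text{is Metzler}. \tag{4}$$

**Lemma 2:**

(i) If $0\le X\le Y\le b$ and $X_j=Y_j$, then $g_{ij}(X)\le g_{ij}(Y)$.

(ii) For every scalar $\tau$,

$$g_i(\tau X)=(1-\tau)c_i+\tau g_i(X)+\tau(1-\tau)(a_iX)X.$$

**Proof:** In (i), the difference $g_{ij}(Y)-g_{ij}(X)$ equals

$$\sum_{k\ne j}\big((M_i)_{jk}-X_ja_{ik}\big)(Y_k-X_k),$$

which is nonnegative by (4). Part (ii) follows by expansion. □

**Theorem 1:** Suppose that Assumption 1 holds and $p=1$. Then $\mathcal L$ has a greatest element $L^*$, with the following properties.

(i) For every $L\in\mathcal L$ and every switching signal, both error transition matrices in (3) are entrywise no larger with $L^*$ than with $L$, over every time interval.

(ii) A stabilizing admissible gain exists if and only if $L^*$ is stabilizing. In that case, the set of such gains is contractible.

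(iii) If $\underline A_i^1=\overline A_i^1$ for all $i$ and $\underline x_0^1=\overline x_0^1$, then the interval produced by $L^*$ is contained in that produced by any $L\in\mathcal L$, at every time and for every switching signal.

**Proof:** Let $X,Y\in\mathcal L$ and $Z=\max(X,Y)$. Each $Z_j$ equals $X_j$ or $Y_j$, so Lemma 2(i) gives $g_{ij}(Z)\ge0$. Thus $\mathcal L$ is closed under maxima. It is compact and contains $0$. A maximizer of $\mathbf 1^{\mathrm T}L$ over $\mathcal L$ is therefore its greatest element.

The matrices $\underline{\hat A}_i\le\overline{\hat A}_i$ are Metzler on $\mathcal L$ and are nonincreasing in $L$. Applying Lemma 1 between consecutive switching instants proves (i).

The same monotonicity shows that (S) is preserved when $L$ increases. By Lemma 2(ii), $\tau L^*\in\mathcal L$ for $0\le\tau\le1$. Hence $(L,\tau)\mapsto\max(L,\tau L^*)$ contracts the stabilizing admissible gains to $L^*$ within that set. This proves (ii).

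Under the hypotheses of (iii), the forcing terms and initial values in (3) do not depend on $L$. They are nonnegative, so (i) and variation of constants show that $L^*$ minimizes both errors. □

We next compute $L^*$. For $L^*\le U\le b$, the linearization of $g_i$ at $U$ is

$$\begin{aligned}
T_i(U;X)&=c_i+M_iX-(a_iU)X-(a_iX)U+(a_iU)U\\
&=g_i(X)+\big(a_i(U-X)\big)(U-X).
\end{aligned}\tag{5}$$

Its linear part $M_i-Ua_i-(a_iU)I_m$ is Metzler. Hence $T_i(U;\cdot)$ has the property in Lemma 2(i) on all of $\mathbf R^m$. The polytope

$$\{X:\ 0\le X\le U,\ T_i(U;X)\ge0\ \text{for all }i\}$$

is therefore closed under maxima, and it contains $L^*$ by (5). Denote its greatest element by $\mathcal N(U)$. This element is found by the linear program that maximizes $\mathbf 1^{\mathrm T}X$.

**Lemma 3:** Suppose that $(1-\eta)U\le L^*\le U\le b$ with $0\le\eta<1$, and let $X=\mathcal N(U)$. Then

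$$(1-\eta^2)X\le L^*\le X\le U.$$

If $\eta\le1/2$, then $(1-4\eta^2)X$ is admissible.

**Proof:** We already know that $L^*\le X\le U$. These three vectors have a common support, which we may assume nonempty. Let $\rho$ be the maximum of $X_j/L_j^*$ over this support, and let $J$ be the set of indices attaining it. Suppose, for a contradiction, that $\rho(1-\eta^2)>1$.

*Claim* 1: If $j\in J$ and $a_iU>0$, then $g_{ij}(L^*)>0$.

*Proof of Claim* 1: We have $X\le\rho L^*$, with equality in entry $j$. Hence $T_{ij}(U;\rho L^*)\ge T_{ij}(U;X)\ge0$. Since $T_i(U;\cdot)$ is affine,

$$\rho\,T_{ij}(U;L^*)\ge(\rho-1)T_{ij}(U;0)\ge(\rho-1)(a_iU)U_j.$$

On the other hand, $0\le U-L^*\le\eta U$ and (5) give

$$T_{ij}(U;L^*)\le g_{ij}(L^*)+\eta^2(a_iU)U_j.$$

Thus $\rho\,g_{ij}(L^*)\ge(\rho-1-\rho\eta^2)(a_iU)U_j>0$, which proves the claim.

Now put $Y=\max(L^*,sX)$, where $s<1$ is slightly larger than $1/\rho$. Then $Y\le b$, $Y_j=sX_j>L_j^*$ for $j\in J$, and $Y_j=L_j^*$ otherwise. We check that $g_{ij}(Y)\ge0$ in three cases.

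· If $j\notin J$, this follows from Lemma 2(i).

· If $j\in J$ and $a_iU>0$, it follows from Claim 1, because $Y\to L^*$ as $s\to1/\rho$.

· If $j\in J$ and $a_iU=0$, then $g_i(X)=T_i(U;X)\ge0$. Lemma 2 gives $g_{ij}(Y)\ge g_{ij}(sX)\ge0$.

Hence $Y\in\mathcal L$, contradicting the maximality of $L^*$. This proves the first assertion.

If $\eta\le1/2$, then $U-X\le\eta U\le2\eta X$. By (5), $g_i(X)\ge-4\eta^2(a_iX)X$. Lemma 2(ii) with $\tau=1-4\eta^2$ now gives $g_i(\tau X)\ge0$. □

To start the iteration, we need the support of $L^*$ and a lower bound on its nonzero entries.

**Lemma 4:** Rational vectors $W$ and $U^0$ with a common support and with $0\le W\le L^*\le U^0\le b$ can be computed in polynomial time.

**Proof:** Start with $U=b$. We set entries of $U$ to zero while preserving $L^*\le U$. The polytope

$$\mathcal W=\{w:\ 0\le w\le U,\ c_i+M_iw\ge0\ \text{for all }i\}$$

contains $L^*$. Maximize each of the functions $w_j$ and $(c_i+M_iw)_j$ over $\mathcal W$, and let $w$ be the average of the maximizers. Any of these functions that vanishes at $w$ vanishes on all of $\mathcal W$.

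If $w_j=0<U_j$ for some $j$, then $L_j^*=0$. Set $U_j=0$ and repeat.

Suppose instead that $(c_i+M_iw)_j=0<(a_iw)w_j$ for some $i,j$. Then $(c_i+M_iL^*)_j=0$, so $g_{ij}(L^*)\ge0$ forces $(a_iL^*)L_j^*=0$. If $L_j^*=0$, then (4) gives

$$0=(c_i)_j+\sum_{k\ne j}(M_i)_{jk}L_k^*\ge b_j\,a_iL^*,$$

where $b_j\ge w_j>0$. Thus $a_iL^*=0$ in either case. Set $U_k=0$ whenever $a_{ik}>0$, and repeat. The support of $U$ shrinks, because $a_iw>0$.

After at most $m$ repetitions, neither case occurs. Then $w$ and $U$ have the same support, and we can compute a rational $\tau\in(0,1]$ with $c_i+M_iw\ge\tau(a_iw)w$ for all $i$. Consequently,

$$g_i(\tau w)=(1-\tau)c_i+\tau\big(c_i+M_iw-\tau(a_iw)w\big)\ge0.$$

Take $W=\tau w$ and $U^0=U$. Every linear program used has polynomial size, since $U$ is obtained from $b$ by zeroing entries. □

If $U^0=0$, then $L^*=0$. Otherwise, define $\eta_0$ by $1-\eta_0=\min_jW_j/U_j^0$, where $j$ runs over the support.

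**Theorem 2:** Suppose that Assumption 1 holds, $p=1$ and $L^*\ne0$. The number $N$ is arbitrary.

(i) The iterates $U^{k+1}=\mathcal N(U^k)$ satisfy

$$\big(1-\eta_0^{2^k}\big)U^k\le L^*\le U^k\qquad(k\ge0).$$

(ii) Given $\epsilon=2^{-r}$ with an integer $r\ge1$, a rational admissible gain $L$ with $(1-\epsilon)L^*\le L\le L^*$ can be computed in time polynomial in $r$ and the data size.

**Proof:** Part (i) follows from Lemmas 3 and 4 by induction.

For (ii), put $\delta=\epsilon/8$. After each step, round every entry up to a multiple of $\delta\min_{W_j>0}W_j$, and take the entrywise minimum with $U^0$. The iterates then have polynomial size and remain between $L^*$ and $b$.

Rounding increases an entry by a factor of at most $1+\delta$. By Lemma 3, one rounded step replaces $\eta$ by $\eta'$, where

$$1-\eta'=\frac{1-\eta^2}{1+\delta}.$$

If $\eta\ge1/2$, then $1-\eta'\ge\frac43(1-\eta)$. If $\eta\le1/2$, then $\eta'\le\eta/2+\delta\le1/2$. Hence $\eta\le\epsilon/2$ after $O\big(\log\frac1{1-\eta_0}+r\big)$ steps. This number is polynomial by Lemma 4.

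For the final iterate $U$, the gain $L=(1-\epsilon^2)\mathcal N(U)$ is admissible by Lemma 3. It is at least $(1-\epsilon)L^*$. □

The design therefore consists of the following steps.

**STEP 1.** Form $a_i$, $c_i$, $M_i$ and $b$.

**STEP 2.** Compute $W$ and $U^0$ by Lemma 4.

**STEP 3.** Iterate $U\mapsto\mathcal N(U)$, with rounding, until $\eta\le\epsilon/2$.

**STEP 4.** Set $L=(1-\epsilon^2)\mathcal N(U)$.

**STEP 5.** Test (S) by linear programming and form the observer (2).

If a stabilizing admissible gain exists, STEP 5 succeeds for all sufficiently small $\epsilon$, because (S) is an open condition.

### 2.2. Two or More Outputs

We first cite two known results.

**Lemma 5:** [16, Chapter 13] Fix the number of unknowns. The real solvability of a system of integer polynomial equations and weak or strict inequalities is decidable in time polynomial in the number, degrees and coefficient lengths of the polynomials. A solvable system has a solution whose coordinates are roots of nonzero integer polynomials of polynomially bounded degree and coefficient length.

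**Lemma 6:** [17, 18] The following problem is $\exists\mathbf R$-complete: given a sign $+$ or $-$ for each triple of indices, decide whether there are points in the plane whose triples have these orientations.

The next lemma gives the upper complexity bounds.

**Lemma 7:** For fixed $p$ and $N$, the gain problem is in NP. Moreover, there is a polynomial $\varphi$ such that every positive instance of size $s$ has an $L\in\mathcal L$ and a $\lambda>0$ with

$$\mathbf 1^{\mathrm T}\lambda=1,\qquad \lambda^{\mathrm T}\overline{\hat A}_i\le-2^{-\varphi(s)}\mathbf 1^{\mathrm T}\quad\text{for all }i.$$

**Proof:** Introduce parameters $\pi=(H_1,\dots,H_N,z,\delta)$, where $H_i\in\mathbf R^{p\times p}$, $z\in\mathbf R^p$ and $\delta>0$. Let $\mathcal P(\pi)$ be the polytope of gains $L\ge0$ that satisfy (C1), (C3) and

$$\overline A_i^{12}L=H_i,\qquad \underline A_i^{21}+\underline A_i^{22}L-L(\overline A_i^{11}+H_i)\ge0\quad\text{for all }i.$$

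Let $\mathcal Q(\pi)$ be the polytope defined by

$$\lambda\ge\delta\mathbf 1,\qquad\mathbf 1^{\mathrm T}\lambda=1,\qquad\lambda^{\mathrm T}\overline A_i^{22}-z^{\mathrm T}\underline A_i^{12}\le-\delta\mathbf 1^{\mathrm T}\quad\text{for all }i.$$

The instance is positive exactly when there are $\pi$, $L\in\mathcal P(\pi)$ and $\lambda\in\mathcal Q(\pi)$ with $L^{\mathrm T}\lambda=z$.

Keeping $\pi$ and $\lambda$ fixed, move $L$ to a vertex of the polytope of its feasible values. Then keep $\pi$ and $L$ fixed and do the same for $\lambda$.

The relation $L^{\mathrm T}\lambda=z$ consists of only $p$ equations. Hence $L$ is the unique solution of a square linear system made of active constraints of $\mathcal P(\pi)$ and at most $p$ equations that each set one entry equal to a new parameter. The same holds for $\lambda$ and $\mathcal Q(\pi)$. The choice of these two square systems is the certificate.

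Given the certificate, Cramer's rule expresses $L$ and $\lambda$ as rational functions of at most $Np^2+3p+1$ parameters. Their numerators and denominators can be computed in polynomial time by interpolation. Substitute them into all the constraints, require nonzero denominators, and clear these by multiplying by their squares. Lemma 5 decides the resulting system in polynomial time.

Lemma 5 also supplies an algebraic solution, whose coordinate $\delta$ is at least $2^{-\varphi(s)}$ by Cauchy's root bound. □

For the lower bounds, consider systems of strict inequalities

$$f_r(\zeta):=\ell_r(\zeta)+\zeta_{k(r)}\ell_r'(\zeta)>0\quad(r=1,\dots,R),\qquad\zeta\in[0,1]^q. \tag{6}$$

Here $\ell_r$ and $\ell_r'$ are affine with rational coefficients, and $1\le k(r)\le N\le q$. We call $\zeta_1,\dots,\zeta_N$ the *multipliers*.

**Lemma 8:** From (6), one can construct in polynomial time a system (1) with $p=2$, $N$ subsystems and $\underline A_i=\overline A_i$, such that a coordinate projection maps its stabilizing admissible gains onto the solution set of (6).

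**Proof:** Rescale each inequality so that the absolute values of all coefficients of $\ell_r$ and $\ell_r'$, including the constants, sum to at most $1/8$. The affine functions

$$P_r=\frac{3-\zeta_{k(r)}}4+\ell_r-\ell_r',\qquad Q_r=\ell_r'+\frac18$$

then map the cube into $[0,1]$. With $t=\zeta_{k(r)}$, they satisfy

$$\frac{t+P_r}{1+t}+Q_r=\frac78+\frac{f_r}{1+t}. \tag{7}$$

In $P_r$ and $Q_r$, rewrite each term $-c\zeta_j$ with $c>0$ as $c(1-\zeta_j)-c$. The new constant term is the minimum over the cube. We obtain linear forms $\tilde P_r,\tilde Q_r$ in variables $(y_1,\xi_1,\dots,\xi_{2q})$, with all coefficients in $[0,1]$, such that

$$\tilde P_r(1,\zeta,\mathbf 1-\zeta)=P_r(\zeta),\qquad\tilde Q_r(1,\zeta,\mathbf 1-\zeta)=Q_r(\zeta).$$

Put $\kappa=2q+2$. Let $\theta_{ir}=0$ if $i=k(r)$, and $\theta_{ir}=1$ otherwise. The measured states are $y_1$ and $y_2$, and subsystem $i$ is

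$$\begin{aligned}
\dot y_1&=h+\alpha+\xi_i,\qquad\dot y_2=h+\beta,\qquad\dot\alpha=-\alpha,\qquad\dot\beta=-\beta,\\
\dot\xi_j&=\kappa(y_1+y_2-\xi_j)+\xi_i+\alpha+\beta+h&&(0\le j\le2q),\\
\dot\gamma_r&=-\gamma_r+\tilde P_r(y_1,\xi)+\theta_{ir}y_1+y_2+\xi_i+\alpha+\beta+h&&(1\le r\le R),\\
\dot z_r&=-z_r+\gamma_r+\tilde Q_r(y_1,\xi)+\xi_0/8+\xi_i+\alpha+h&&(1\le r\le R),\\
\dot w_0&=-w_0+\xi_0+\beta+h,\\
\dot w_j&=-w_j+\xi_j+\xi_{q+j}+\beta+h&&(1\le j\le q),\\
\dot h&=-h+w_0+16\sum_{j=1}^qw_j+16\sum_{r=1}^Rz_r.
\end{aligned}\tag{8}$$

The matrices are Metzler and $A_i^{11}=0$. Take $\underline x_0=\mathbf 1$, $\overline x_0^1=\mathbf 1$ and $\overline x_0^2=2\cdot\mathbf 1$. We drop the bars from $\hat A_i$ and $G_i$.

Denote the row of $L$ belonging to an unmeasured state $s$ by $(u(s),v(s))$. Abbreviate

$$u_j=u(\xi_j),\qquad v_j=v(\xi_j),\qquad\delta_r=1-u(z_r),\qquad d_j=1-v(w_j),$$

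and let $u=(u_1,\dots,u_{2q})$.

Row $s$ of $\hat A_i$ is obtained from row $s$ of $A_i^{22}$ by subtracting $u(s)$ in columns $\alpha$ and $\xi_i$, subtracting $v(s)$ in column $\beta$, and subtracting $u(s)+v(s)$ in column $h$. For $L\ge0$, condition (C1) is therefore equivalent to the following:

· The rows of $L$ belonging to $\alpha$, $\beta$ and $h$ vanish.

· $u(s)+v(s)\le1$ for $s=\xi_j$ and $s=\gamma_r$.

· $v(z_r)=0$ and $\delta_r\ge0$.

· $u(w_j)=0$ and $d_j\ge0$.

In particular, (C1) implies (C3).

Assume (C1). In row $s$ of $G_i=\hat A_iL+A_i^{21}$, only the diagonal entry of $\hat A_i$ can make a negative contribution. This contribution is zero, or is covered by $A_i^{21}$, except in three places. These are the first column of row $\gamma_r$ when $i=k(r)$, the first column of row $z_r$, and the second column of row $w_j$. Hence (C2) is equivalent to

$$u(\gamma_r)\le\frac{u_{k(r)}+\tilde P_r(1,u)}{1+u_{k(r)}}, \tag{9}$$

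$$\delta_r(1+u_i)+u(\gamma_r)+\tilde Q_r(1,u)+u_0/8\ge1\qquad(1\le i\le N), \tag{10}$$

$$d_0\ge1-v_0,\qquad d_j\ge1-v_j-v_{q+j}\qquad(1\le j\le q). \tag{11}$$

*Claim* 2: If $L$ is admissible and stabilizing, then $\zeta=(u_1,\dots,u_q)$ solves (6).

*Proof of Claim* 2: Normalize $\lambda(h)=1$ and put $D=\sum_{j=1}^qd_j$. The columns $w_0$, $w_j$ and $z_r$ of $\lambda^{\mathrm T}\hat A_1<0$ give $\lambda(w_0)>1$, $\lambda(w_j)>16$ and $\lambda(z_r)>16$. Column $h$ then gives

$$d_0+16D+16\sum_r\delta_r<1. \tag{12}$$

By (11) and (C1), $u_0\le d_0$ and $u_{q+j}\le1-\zeta_j+d_j$. Hence

$$\tilde P_r(1,u)\le P_r(\zeta)+D,\qquad\tilde Q_r(1,u)\le Q_r(\zeta)+D.$$

Combining (7), (9) and (10), we obtain

$$1\le2\delta_r+2D+\frac{d_0}8+\frac78+\frac{f_r(\zeta)}{1+\zeta_{k(r)}}.$$

By (12), $f_r(\zeta)>0$. This proves the claim.

*Claim* 3: Every solution $\zeta$ of (6) arises in this way.

*Proof of Claim* 3: Choose $u_0\in[0,1)$ such that $(1-u_0)/8\le f_r(\zeta)/(1+\zeta_{k(r)})$ for all $r$. Put $u=(\zeta,\mathbf 1-\zeta)$, and take equality in (9). Set

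$$v(s)=1-u(s)\quad(s=\xi_j,\gamma_r),\qquad\delta_r=0,\qquad d_0=u_0,\qquad d_j=0\quad(j\ge1).$$

All remaining entries of $L$ are zero. Then (C1) and (9)–(11) hold, with (10) following from (7).

To verify (S), take

$$\lambda(h)=1,\qquad\lambda(w_0)=\mu,\qquad\lambda(w_j)=\lambda(z_r)=17,\qquad\lambda(\gamma_r)=18,\qquad\lambda(\xi_j)=\Lambda,$$

where $\mu>1$ and $\mu u_0<1$. The entries of $\lambda^{\mathrm T}\hat A_i$ in columns $w_0$, $w_j$, $z_r$ and $\gamma_r$ are negative. The entry in column $h$ is $-1+\mu u_0<0$.

The entry in column $\xi_j$ is at most $(-\kappa+2q+1)\Lambda=-\Lambda$ plus a constant, so it is negative for large $\Lambda$. Finally, choose $\lambda(\alpha)$ and $\lambda(\beta)$ large. This makes the entries in their own columns negative and affects no other column. The same $\lambda$ works for all $i$, which proves the claim and the lemma. □

**Theorem 3:** Under Assumption 1, the gain problem has the following complexity.

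(i) For $p=1$ and every fixed $N$, it is decidable in polynomial time. If the answer is positive, a rational stabilizing admissible gain can be found in polynomial time.

(ii) For every fixed $p\ge2$ and every fixed $N\ge1$, it is NP-complete.

(iii) For every fixed $p\ge2$, with $N$ part of the input, it is $\exists\mathbf R$-complete.

The hardness in (ii) and (iii) holds even when $\underline A_i=\overline A_i$ for all $i$.

**Proof:** (i) With $\varphi$ and $s$ as in Lemma 7, choose $\epsilon$ of polynomial length such that $\epsilon\,b_j(\underline A_i^{12})_k<2^{-\varphi(s)}$ for all $i,j,k$. Compute $L$ by Theorem 2, taking $L=0$ if $L^*=0$.

If the instance is positive, let $L'$ and $\lambda$ be given by Lemma 7. Since $L\ge L^*-\epsilon b\ge L'-\epsilon b$, the gain $L$ satisfies

$$\lambda^{\mathrm T}\overline{\hat A}_i\le-2^{-\varphi(s)}\mathbf 1^{\mathrm T}+\epsilon(\lambda^{\mathrm T}b)\underline A_i^{12}<0.$$

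Thus the instance is positive exactly when $L$ passes STEP 5.

For (ii) and (iii), it suffices to prove hardness for $p=2$. Indeed, constant measured states that enter no equation can be added to (8). The new columns of $L$ affect neither $\hat A_i$ nor the first two columns of $G_i$, and they may be set to zero. Subsystems can also be repeated, so $N=1$ suffices in (ii).

(ii) Membership in NP is Lemma 7. For hardness, take a 3-SAT formula with $d$ variables. Introduce unknowns $t$, $\chi_j$ and $s_{jk}$ $(1\le j<k\le d)$ in $[0,1]$. Put

$$\epsilon=\frac{25^{-d}}{64},\qquad\tau=\sum_j5^{-j}\chi_j,\qquad E=\sum_j25^{-j}\chi_j+2\sum_{j<k}5^{-j-k}s_{jk}.$$

Impose

$$|t-\tau|<\epsilon,\qquad s_{jk}>\chi_j+\chi_k-1-\epsilon,\qquad E<t^2+\epsilon. \tag{13}$$

For each clause, also require that its literals, written as $\chi_j$ or $1-\chi_j$, have sum greater than $3/4$. This is a system (6) with the single multiplier $t$.

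A satisfying assignment gives a solution with $t=\tau$ and $s_{jk}=\chi_j\chi_k$.

Conversely, consider any solution. We have

$$\chi_j\chi_k-\max(0,\chi_j+\chi_k-1)=\min\{\chi_j\chi_k,\ (1-\chi_j)(1-\chi_k)\}\le\chi_j(1-\chi_j),$$

because the right-hand side is a convex combination of the two terms in the minimum. Hence $s_{jk}\ge\chi_j\chi_k-\chi_j(1-\chi_j)-\epsilon$. Using $2\sum_{k>j}5^{-j-k}\le25^{-j}/2$, we obtain

$$\frac12\sum_j25^{-j}\chi_j(1-\chi_j)-\epsilon\le E-\tau^2<t^2-\tau^2+\epsilon<3\epsilon.$$

Thus $\chi_j(1-\chi_j)<1/8$, so no $\chi_j$ lies in $[1/4,3/4]$. Each clause has a literal larger than $1/4$, and this literal must then be larger than $3/4$. Rounding $\chi$ therefore satisfies the formula. Lemma 8 with $N=1$ completes the reduction.

(iii) Conditions (C1)–(C3) and (S) are polynomial inequalities in $(L,\lambda)$, so the problem belongs to $\exists\mathbf R$.

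For hardness, use Lemma 6. After scaling and translation, the points $(X_j,Y_j)$ may be sought in the open unit square. Each orientation condition says that a signed sum of six products $X_jY_k$ is positive.

Introduce unknowns $s_{jk}^\pm\in[0,1]$ subject to $s_{jk}^-<X_jY_k<s_{jk}^+$. In each orientation condition, replace a product carrying a plus sign by $s_{jk}^-$, and one carrying a minus sign by $s_{jk}^+$. The new conditions imply the old ones. Conversely, they follow from the old ones when $s_{jk}^\pm$ are close enough to $X_jY_k$.

The result is a system (6) with multipliers $X_j$, and Lemma 8 applies. □

For systems without switching, we obtain a sharp division.

**Corollary 1:** Suppose that Assumption 1 holds and $N=1$. For $p=1$, the gain problem is solvable in polynomial time, and the set of stabilizing admissible gains is empty or contractible. For $p=2$, the problem is NP-complete even if $A$ is known exactly, and that set can have at least $2^d$ connected components with $n=O(d^2)$.

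**Proof:** Only the last assertion remains. In a solution of (13), no $\chi_j$ lies in $[1/4,3/4]$, and every binary vector $\chi$ occurs. The solution set therefore has at least $2^d$ components. By Lemma 8, it is a continuous image of the set of stabilizing admissible gains. □

**Remark 1:** Claim 2 uses (S) for only one subsystem, where it is equivalent to Hurwitz stability. Hence the hardness persists if (S) is replaced by asymptotic stability of the error under arbitrary switching.

**Remark 2:** In [1], the trajectory is assumed bounded, which need not hold for (8). This assumption can be met by allowing uncertainty. Choose $\mu>0$ so that all $A_i-\mu I_n$ have negative column sums, and take these matrices as both the true plant and its lower bounds. For the upper bounds, use the same matrices with the $(2,2)$ block restored to $A_i^{22}$. Conditions (C1)–(C3) and (S) are unchanged, and all true trajectories are bounded.

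**Remark 3:** Condition (C2) is the sole source of hardness. The usual substitution $Z=\operatorname{diag}(\lambda)L$ [2, 3] makes (C1), (C3) and (S) linear in $(\lambda,Z)$. By (3) and Lemma 1, the state enclosure remains valid without (C2), and a negative lower estimate can be replaced by zero. What is lost is the guarantee that (2) is a positive linear system.

## 3. DISCRETE-TIME OBSERVER GAINS

Consider $x(k+1)=A_{\sigma(k)}x(k)$ with the same output, and replace the derivatives in (2) by forward shifts.

**Assumption 2:** Assumption 1 holds and $\underline A_i\ge0$ for all $i$.

Following [1, Theorem 2], replace (C1) by $\underline{\hat A}_i\ge0$, and replace the inequality in (S) by $\lambda^{\mathrm T}(\overline{\hat A}_i-I_m)<0$. Conditions (C2) and (C3) are retained.

**Theorem 4:** Under Assumption 2 and with these definitions, Theorems 1–3 and Corollary 1 hold for discrete-time systems.

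**Proof:** The error equations (3) hold with forward shifts. Monotonicity of products of nonnegative matrices replaces Lemma 1.

For $p=1$, include the numbers $(\underline A_i^{22})_{jj}/a_{ij}$ with $a_{ij}>0$ in the minimum defining $b_j$. Then (4) remains true. Lemmas 2–4 use only (4) and $a_i,c_i\ge0$, so they remain valid. In Lemma 7, it suffices to modify the linear constraints expressing (C1) and (S). This gives Theorems 1 and 2, Theorem 3(i), and the membership assertions.

For hardness, replace each matrix $A_i$ of (8) by the nonnegative matrix $I_n+A_i/\kappa$. This changes $\hat A_i$ into $I_m+\hat A_i/\kappa$ and $G_i$ into $G_i/\kappa$. Under the continuous-time condition (C1), every diagonal entry of $\hat A_i$ is at least $-\kappa$. Hence the two systems have the same stabilizing admissible gains, and Lemma 8 carries over. □

## 4. EXAMPLES

Both examples are continuous-time systems with one output and exactly known matrices.

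### 4.1. Computing the Greatest Gain

Let

$$A_1=\left[\begin{array}{c|cc}1.8&1&0\\\hline2&0.8&1\\6&2&-1.2\end{array}\right],\qquad A_2=\left[\begin{array}{c|cc}1.8&0&1\\\hline6&-1.2&2\\2&1&0.8\end{array}\right],$$

with $\underline x_0=(1,2,2)^{\mathrm T}$ and $\overline x_0=(1,5,5)^{\mathrm T}$.

**STEP 1 and 2:** We find $b=U^0=2\cdot\mathbf 1$. Exchanging the two unmeasured states exchanges the subsystems, so $L^*$ and all the iterates are multiples of $\mathbf 1$. Since

$$g_1(s\mathbf 1)=(2-s^2,\ 6-s-s^2)^{\mathrm T},$$

the greatest gain is $L^*=\sqrt2\,\mathbf 1$.

**STEP 3:** The linear programs give $\mathcal N(s\mathbf 1)=\frac12(s+2/s)\mathbf 1$. Without rounding, the successive values of $s$ are $2$, $3/2$, $17/12$ and $577/408$.

**STEP 4:** Lemma 3, applied with $U=\frac{17}{12}\mathbf 1$ and $\eta=0.01$, gives the admissible gain

$$L=0.9996\cdot\tfrac{577}{408}\,\mathbf 1\approx1.41365\cdot\mathbf 1.$$

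**STEP 5:** For a gain $s\mathbf 1$, symmetry allows us to take $\lambda=\mathbf 1$. The column sums of $\hat A_i$ are $2.8-2s$ and $-0.2$, so (S) holds exactly when $s>1.4$. The computed gain is therefore stabilizing, whereas no admissible gain $L\le1.4\cdot\mathbf 1$ is. The plant is unstable, but both errors tend to zero by (3).

### 4.2. Sums of Square Roots

This example shows why $N$ is fixed in Theorem 3(i). Let $d_1,\dots,d_q$ and $K$ be positive integers. Put $B=\max_jd_j$ and $\kappa=qB+1$, and let $c_{ii}=d_i$ and $c_{ij}=B^2$ for $j\ne i$.

Consider $q+1$ subsystems with states $y,h,\xi_1,\dots,\xi_q$:

$$\begin{aligned}
&\text{all modes:}&&\dot h=(K-qB)h+\textstyle\sum_j\xi_j,\\
&\text{mode }0:&&\dot y=-y+h,\qquad\dot\xi_j=-\xi_j+Bh,\\
&\text{mode }i\ge1:&&\dot y=(B-\kappa)y+h+\xi_i,\qquad\dot\xi_j=-\kappa\xi_j+B\xi_i+Bh+c_{ij}y.
\end{aligned}$$

Take $\underline x_0=\overline x_0=(1,0,B,\dots,B)^{\mathrm T}$. Conditions (C1) and (C3) say that the gain of $h$ is zero and that the gain $L_j$ of $\xi_j$ is at most $B$.

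The only nontrivial inequalities in (C2) are $d_i-L_i^2\ge0$. Hence $L_j^*=\sqrt{d_j}$.

In mode $0$, condition (S) with $\lambda(h)=1$ requires

$$\lambda(\xi_j)>1,\qquad\sum_j\lambda(\xi_j)(B-L_j)<qB-K.$$

This forces $\sum_jL_j>K$. Conversely, if $\sum_jL_j>K$, then a common value of $\lambda(\xi_j)$ slightly above $1$ satisfies (S) in all modes.

A stabilizing admissible gain therefore exists exactly when

$$\sum_j\sqrt{d_j}>K.$$

To our knowledge, no polynomial-time algorithm is known for this comparison; see [19].

## 5. CONCLUDING REMARKS

For the observers of [1], with positive upper bounds on the initial outputs, one output gives a greatest admissible gain that can be approximated in polynomial time. It decides whether the design is feasible and minimizes the error transition matrices for all switching signals. Two outputs already make feasibility NP-complete without switching, and $\exists\mathbf R$-complete with an unrestricted number of subsystems. These conclusions hold in both continuous and discrete time.

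The results concern a constant gain shared by all subsystems. When the equation of the measured state is uncertain, a larger gain also increases the forcing terms in (3), so the greatest gain is not claimed to minimize the interval width. Finding the narrowest intervals in that case remains open, as does the exact complexity of the single-output problem with unrestricted $N$.
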